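# The Matched Regression Filter: Which Panels of Predictors Permit a Consistent Forecast?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly and Pruitt (2015) prove that their three-pass regression filter converges to the infeasible best forecast as a complete panel of predictors grows in both dimensions. We determine exactly which patterns of observed data permit this conclusion. Let $m_t$ be the largest number of predictors observed at date $t$ that can be assigned to distinct earlier dates at which they were also observed. Over a class of approximate factor models, consistent real-time forecasting is possible if and only if $m_t\to\infty$. A modified filter attains consistency without knowing the number of factors, without external proxies, and even if every predictor is observed only twice. For panels with entry and exit, the minimax squared error is of order $1/(1+m_t)$ at every date. With relevant proxies, this order is exact after summing over dates, for every observation pattern.

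JEL codes: C22, C23, C53

Key words: forecast, factor model, unbalanced panel, partial least squares, matching, minimax rate

## 1 Introduction

The large data sets used in economic forecasting are rarely rectangular. Firms list and delist, survey respondents rotate, and statistical agencies replace their series. Each predictor may have a short history even when the data set as a whole is enormous.

How much of such a panel must be observed before one can forecast as well as if its latent factors were known? For complete panels, the main theorem of Kelly and Pruitt (2015, henceforth KP) gives a sufficient condition. Their three-pass regression filter (3PRF) is consistent when the number of predictors $N$ and the number of dates $T$ both diverge, provided it uses one proxy for each factor relevant to the target. We replace the complete panel by a condition on the observation pattern that is necessary as well as sufficient.

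Our first contribution is this characterization. Pair currently observed predictors with earlier dates at which they were also observed, using no predictor and no date twice. The largest possible number of pairs is the *matching number* $m_t$, which equals $\min(N,t-1)$ in a complete panel. We construct a single forecasting rule that is consistent whenever $m_t\to\infty$. For every other pattern we construct a model in which all rules fail.

Our second contribution concerns accuracy. We prove finite-sample upper and lower bounds for every pattern and date. They agree up to constants for panels with entry and exit, and on average for randomly missing data. Under KP's proxy conditions they agree for every pattern once summed over dates. The rate $\min(N,T)^{-1/2}$, familiar from Bai and Ng (2006), thus becomes $m_t^{-1/2}$.

Our third contribution explains why the filter must be modified. KP suggest that their three regressions accommodate unbalanced panels. We show that running them on all available observations can be inconsistent even though $m_t\to\infty$.

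Earlier work supplies sufficient conditions. Padha and Lee (2025) extend the 3PRF to weak factors, and Hepenstrick and Marcellino (2019) adapt it to mixed frequencies and ragged edges. Closest to us, Barigozzi, Delfino and Marcellino (2026) derive rates and limit distributions for a matrix 3PRF on imputed data, assuming that pairwise observation frequencies are bounded away from zero. For principal components, Jin, Miao and Su (2021) assume random missingness, Bai and Ng (2021) use complete tall and wide blocks, and Xiong and Pelger (2023) require a growing overlap between every pair of series. Our condition allows panels in which no two series share more than one date.

Observation graphs have been used before. Lei and Ross (2023) estimate outcome means in short panels whose cohorts overlap sufficiently. Chen, Xi and Yu (2024) estimate additive and rank-one matrices under arbitrary patterns, using flows and disjoint paths for upper bounds and cuts for lower bounds. We use a duality of the same kind. To our knowledge, no necessary and sufficient pattern condition was previously available for forecasting with several factors and dependent errors.

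Section 2 presents the filter and its theory. Section 3 relates it to other procedures, Section 4 treats particular patterns, and Section 5 concludes. The appendix contains the proofs.

## 2 The Matched Regression Filter

### 2.1 The Estimator

At date $t=1,2,\dots$ we observe $x_{it}$ for $i$ in a finite set $I_t$. The *pattern* $(I_t)$ is arbitrary and nonrandom. A random pattern independent of the data is covered by conditioning.

The proxy vector $z_t\in\mathbb R^L$ has the target $y_{t+1}$ as its first entry and need have no others. A forecast $\hat y_{t+1}$ may use the predictors observed through date $t$ and the proxies $z_s$ with $s<t$.

A *link* at $t$ is a pair $(i,s)$ with $s<t$ and $i\in I_s\cap I_t$. A *$k$-matching* at $t$ is a set of $k$ links with distinct predictors and distinct dates. Define

$$m_t=\max\{k\ge0:\text{ there is a }k\text{-matching at }t\}.$$

Given $k$, let $D_0$ contain all dates. Let $D_j$ contain the dates that have a $k$-matching whose dates all lie in $D_{j-1}$. Call $t$ *$(k,\ell)$-feasible* if $t\in D_\ell$ and the training set $S_t=\{s\in D_\ell:s<t\}$ has at least $k$ elements. Table 1 defines the forecast at a feasible date.

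**Table 1: The Matched Regression Filter**

Set $v_s^{(0)}=1$. For $j=1,\dots,\ell$ and each $s\in D_j$ with $s\le t$, choose a $k$-matching at $s$ with dates in $D_{j-1}$ and run Passes 1 and 2. Then run Pass 3.

| Pass | Description |
|---|---|
| 1 | For each link $(i,u)$ in the matching, set $\hat\phi_i=(1,\ x_{iu}z_u',\ x_{iu}v_u^{(j-1)\prime})'$. |
| 2 | Set $v_s^{(j)}=(1,\ k^{-1}\sum_i x_{is}\hat\phi_i')'$ and clip each entry to $[-H_j,H_j]$. |
| 3 | Let $\hat\theta$ minimize $\sum_{s\in S_t}(y_{s+1}-\theta'v_s^{(\ell)})^2$ subject to $\theta'\theta\le R^2$. Report $\hat y_{t+1}=\hat\theta'v_t^{(\ell)}$. |

*Notes:* Matchings are chosen from the pattern alone. Pass 2 may be averaged over several matchings before clipping, so that more of the data are used.

Each first-pass loading rests on one observation and is very noisy. The second pass removes the noise because its terms involve different predictors and different dates. The indices from one round serve as additional proxies in the next.

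We use two tunings.

* The **default filter** has no inputs. It sets $\ell(k)=\max\{1,\lfloor\frac12\log\log k\rfloor\}$, $R=\ell(k)$ and $H_j=k^{3^{-j}/2}$. It uses the largest $k\ge3$ for which $t$ is $(k,\ell(k))$-feasible, denoted $k_t^*$.
* The **fixed-depth filter** takes $\ell$ and $R$ as given and sets $H_j=\infty$. It uses the largest feasible $k\ge1$, denoted $k_t$.

If no $k$ is feasible, we set it to zero and forecast zero.

### 2.2 Assumptions

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. Fix $p\ge2$ and $M\ge1$. Call a scalar sequence $(\xi_j)$ *regular* if

$$\Big\|\sum_j a_j\xi_j\Big\|_p\le M\Big(\sum_j a_j^2\Big)^{1/2}$$

for all finitely supported real $(a_j)$. For centered variables and $p=2$, this says that their covariance matrices have bounded eigenvalues.

**Assumption 1 (Factor Structure).** *Let $\tilde F_t=(1,F_t')'$ with $F_t\in\mathbb R^K$, $\tilde\phi_i=(\phi_{0i},\phi_i')'$ and $\tilde\Lambda=(\lambda_0,\Lambda)$. Then*

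$$x_{it}=\tilde\phi_i'\tilde F_t+\varepsilon_{it},\qquad z_t=\tilde\Lambda\tilde F_t+\omega_t .$$

*The first proxy equation reads $y_{t+1}=\beta_0+\beta'F_t+\eta_{t+1}$. We have $K,L,|\tilde\Lambda|\le M$, and $F_t,\tilde\phi_i,\omega_t,\varepsilon_{it}$ have $L^{2p}$ norms at most $M$.*

**Assumption 2 (Factors, Loadings and Residuals).**

1. *$\mathbb EF_t=0$ and $\operatorname{Var}F_t=\Delta\succeq I/M$. With $\tilde\Delta=\operatorname{diag}(1,\Delta)$, each entry of $\tilde F_t\tilde F_t'-\tilde\Delta$ and of $\tilde F_t\omega_t'$ is regular in $t$.*
2. *The collection of loadings is independent of $(F_t,\omega_t)_{t\ge1}$. For all $i$, $\mathbb E\tilde\phi_i=\bar\phi$, $\mathbb E\tilde\phi_i\tilde\phi_i'=\tilde P$ and $\operatorname{Var}\phi_i=\mathcal P\succeq I/M$. Each entry of $\tilde\phi_i-\bar\phi$ and of $\tilde\phi_i\tilde\phi_i'-\tilde P$ is regular in $i$.*
3. *$\mathbb E(\eta_{t+1}\mid\mathcal F_t)=0$, where $\mathcal F_t$ is generated by the loadings, $(F_s,\varepsilon_{is})_{i,\,s\le t}$ and $(\omega_s)_{s<t}$.*

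The infeasible best forecast is therefore $\mu_t=\tilde\beta'\tilde F_t$, where $\tilde\beta=(\beta_0,\beta')'$.

**Assumption 3 (Dependence).** *Let $\mathcal G$ be generated by all loadings, factors and proxy errors. For any distinct predictors $i_1,\dots,i_k$, the following sequences are almost surely regular under the conditional law given $\mathcal G$:*

1. *$(\varepsilon_{i_js_j})_j$, for any dates $s_j$;*
2. *$(\varepsilon_{i_jt}\varepsilon_{i_js_j})_j$, for any $t$ and any distinct dates $s_j<t$.*

This permits heteroskedasticity and correlation in both dimensions. For example, take $p=2$ and centered errors independent of $\mathcal G$. It suffices that

$$|\operatorname{Cov}(\varepsilon_{is},\varepsilon_{ju})|+|\operatorname{Cov}(\varepsilon_{it}\varepsilon_{is},\varepsilon_{jt}\varepsilon_{ju})|\le\sigma_{ij},\qquad|\mathbb E\varepsilon_{it}\varepsilon_{is}|\le\tau_{ts},$$

where $\sum_j\sigma_{ij}$ and $\sum_s\tau_{ts}^2$ are uniformly bounded.

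Assumptions 1–3 are not nested with those of KP. We drop their central limit, distinct-variance and relevant-proxy assumptions, and fourth moments suffice for consistency. In exchange, we condition on $\mathcal G$, and we require stable second moments and weak dependence along every subset of predictors and dates. Any such subset may be the one that is observed.[^1]

[^1]: In a complete panel the loadings may be bounded constants. Average over all admissible matchings, and let $\bar\phi,\tilde P,\mathcal P$ be the cross-sectional sample moments, with $\mathcal P\succeq I/M$. The terms in Lemma 1 that involve $\tilde\phi_i-\bar\phi$ or $\tilde\phi_i\tilde\phi_i'-\tilde P$ then sum to zero. Regularity of the loadings is used nowhere else in the upper bounds.

The last assumption is used only for rates. Section 2.5 shows that it is automatic when $\ell\ge K$.

**Assumption 4 (Depth).** *$\beta=\sum_{j=1}^{\ell}(\mathcal P\Delta)^j\Lambda'c_j$ for some vectors with $|c_j|\le M$.*

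### 2.3 Consistency

**Theorem 1.** *Fix any pattern.*

*(i) If $m_t\to\infty$, the default filter satisfies*

$$\hat y_{t+1}-(\beta_0+\beta'F_t)\xrightarrow[t\to\infty]{p}0$$

*in every model obeying Assumptions 1–3 with $p=2$. Convergence is uniform over models with a given $M$.*

*(ii) If $m_t\not\to\infty$, there are a one-factor model and a $\delta>0$ such that every forecasting rule satisfies*

$$\mathbb P\big(|\hat y_{t+1}-\mu_t|\ge\delta\big)\ge\tfrac7{16}\quad\text{for infinitely many }t.$$

*This model obeys Assumptions 1–4 for every $p$ and $\ell$, with $M$ depending only on $p$. The rule may be chosen with full knowledge of the model.*

The condition places no restriction on how slowly $m_t$ grows. The proof of (i) also applies to any sequence of panels along which $k_t^*\to\infty$. This includes KP's simultaneous limit $N,T\to\infty$, as Section 4.1 shows.

Necessity comes from König's theorem. If $m_t$ is small, a few predictors and a few past dates account for every link at $t$. The few predictors cannot average away their own noise. The remaining predictors are tied to the past through only a few dates, where serial correlation in their errors can imitate a movement in the factor.

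### 2.4 Rates of Convergence

**Theorem 2.** *Let Assumptions 1–4 hold with $p=2\ell+2$. There are constants $R_0$ and $C$, depending only on $(\ell,M)$, such that the fixed-depth filter with $R\ge R_0$ satisfies*

$$\mathbb E(\hat y_{t+1}-\mu_t)^2\le\frac{CR^2}{1+k_t}$$

*for every pattern and every date.*

For a given pattern, define the minimax risk

$$\mathcal R_t=\inf_{\hat y_{t+1}}\ \sup\ \mathbb E(\hat y_{t+1}-\mu_t)^2,$$

where the supremum runs over the models of Theorem 2. In statements about $\mathcal R_t$, we take $M$ larger than a constant depending on $\ell$. The symbol $\asymp$ means equality up to factors depending only on $(\ell,M)$.

**Theorem 3.** *For every pattern and date,*

$$\mathcal R_t\ge\frac{7}{1024\,(1+m_t)}.$$

*If $\ell=1$, then for every pattern and every $T$,*

$$\sum_{t=1}^T\mathcal R_t\asymp\sum_{t=1}^T\frac1{1+m_t},$$

*and the fixed-depth filter with $R=R_0$ attains this order.*

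The models behind the lower bounds have idiosyncratic covariances that depend on the factors. If errors must be independent of the factors, faster rates may be possible for some patterns. Even then, $m_t\to\infty$ remains necessary for uniform consistency, by Lemma 5(b).

### 2.5 Proxy Selection

Good proxies reduce the number of rounds the filter needs.

**Proposition 1.** *Under Assumptions 1–2, Assumption 4 holds in each of the following cases, with $M$ replaced by a constant depending only on $M$.*

1. *$\ell\ge K$.*
2. *$\ell\ge K_f$, where $\beta=(\beta_f',0')'$ with $\beta_f\in\mathbb R^{K_f}$, and $\mathcal P$ and $\Delta$ are conformably block diagonal.*
3. *$\ell\ge1$, the block structure of case 2 holds, and some $K_f$ proxies have loadings $[\Lambda_f,0]$ with $|\Lambda_f^{-1}|\le M$.*

Case 3 is the proxy setting of KP's Theorem 1, so the second part of Theorem 3 applies there. Cases 1 and 2 use only the target. They require an upper bound on the number of factors, whereas KP's automatic-proxy theorem requires the exact number of relevant ones.

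## 3 Related Procedures

### 3.1 Least Squares on the Available Observations

The obvious way to apply the 3PRF to an unbalanced panel is to run each of its OLS regressions on whatever is observed.

**Proposition 2.** *Let $x_{it}=\phi_if_t+\varepsilon_{it}$ and $z_t=y_{t+1}=f_t+\eta_{t+1}$. Let the $\phi_i$ be uniform on $\{-1,1\}$ and the $f_t,\varepsilon_{it},\eta_{t+1}$ standard normal, all independent. Observe $N$ predictors at dates $1,\dots,T$ and another $N$ at dates $T-b,\dots,T$, for fixed $b\ge2$. Then the available-observation 3PRF forecast of $y_{T+1}$ is inconsistent as $N,T\to\infty$.*

Here $m_T\ge\min(N,T-1)$, so the data are adequate. The failure arises because the second pass divides by the variance of the estimated loadings, which includes their estimation noise. That noise changes when new series arrive, and the third pass then learns the wrong scale. Table 1 avoids the division.

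### 3.2 Partial Least Squares and Moment Methods

The vectors $(\mathcal P\Delta)^j\beta$ form a Krylov sequence, as in Helland's (1990) analysis of partial least squares. Ahn and Bae (2022) determine how many partial least squares factors a factor model requires, and show that additional ones can harm forecasts. In Theorem 2, surplus indices are controlled by the norm constraint and by building each index without its own target.

Several other ingredients have precedents. Cross-sectional averages as factor estimates, possibly in excess number, appear in Pesaran (2006) and Fan and Liao (2022). Products of distinct entries are used for subspace estimation by Cai, Li, Chi, Poor and Chen (2021). Cao, Liang and Valiant (2023) recover one side of a low-rank matrix from two randomly placed observations per row. What matchings add is a way to average such products under any pattern, with a converse showing when no method works.

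## 4 Examples of Observation Patterns

The results in this section hold at every depth. By Proposition 1, they need no external proxies.

### 4.1 Entry and Exit

**Corollary 1.** *Suppose each predictor is observed on a set of consecutive dates. Then $t$ is $(k,\ell)$-feasible whenever $1\le k\le(m_t+1)/(\ell+2)$. Hence $\mathcal R_t\asymp1/(1+m_t)$ at every date.*

A complete panel gives $\mathcal R_T\asymp N^{-1}+T^{-1}$. In a rotating panel whose members stay for at most $b$ dates, $m_t\le b-1$ however many members there are.

### 4.2 Randomly Missing Data

**Corollary 2.** *Let each cell of an $N\times T$ panel be observed independently with probability $\pi\in(0,1]$. Averaged over patterns, the minimax risk given the pattern satisfies*

$$\mathbb E\,\mathcal R_T\asymp\min\Big\{1,\ \frac1{\pi N}+\frac1T+\frac1{\pi^2NT}\Big\}.$$

There are no logarithmic factors. The risk can vanish even when $\pi T\to0$, so that most predictors are never observed.

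### 4.3 Two Observations per Predictor

Suppose that for each pair $s<t\le2s$, one predictor is observed at $s$ and $t$ only. Then $m_t=\lfloor t/2\rfloor$. Every date $s\ge2k$ can be matched to its $k$ predecessors, so $D_j$ contains all $s\ge(j+1)k$. It follows that $k_t\ge\lfloor t/(\ell+2)\rfloor$ and $\mathcal R_t\asymp1/t$. This is the rate of an arbitrarily wide complete panel, although the data contain no complete $2\times2$ block.

Suppose instead that, for each $t\ge2$, there are $t$ predictors observed at $t-1$ and $t$ only. Again each predictor is seen twice and the cross section grows linearly. But $m_t\le1$, and no rule is consistent in all our models. Counting observations by predictor and by date cannot distinguish the two cases.

## 5 Conclusion

A panel permits consistent factor-based forecasts, over the class studied here, exactly when its matching number diverges. One filter achieves consistency for all such panels, and the matching number also determines the minimax rate in the cases above.

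Our analysis assumes pervasive factors and an exogenous pattern, and it gives no limit distribution. For $\ell>1$ and a general pattern, $k_t$ can be much smaller than $m_t$, and the exact rate in that case remains open.

## References

Ahn, S. C., and J. Bae (2022): "Forecasting with Partial Least Squares When a Large Number of Predictors Are Available," working paper.

Bai, J., and S. Ng (2006): "Confidence Intervals for Diffusion Index Forecasts and Inference for Factor-Augmented Regressions," *Econometrica*, 74, 1133–1150.

Bai, J., and S. Ng (2021): "Matrix Completion, Counterfactuals, and Factor Analysis of Missing Data," *Journal of the American Statistical Association*, 116, 1746–1763.

Barigozzi, M., D. Delfino, and M. Marcellino (2026): "Matrix Mixed-Frequency Three-Pass Regression Filter: Estimation, Inference, and Nowcasting," arXiv:2612.45531.

Cai, C., G. Li, Y. Chi, H. V. Poor, and Y. Chen (2021): "Subspace Estimation from Unbalanced and Incomplete Data Matrices: $\ell_{2,\infty}$ Statistical Guarantees," *Annals of Statistics*, 49, 944–967.

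Cao, S., P. Liang, and G. Valiant (2023): "One-Sided Matrix Completion from Two Observations per Row," *International Conference on Machine Learning*.

Chen, Y., X. Xi, and C. L. Yu (2024): "Entry-Specific Matrix Estimation under Arbitrary Sampling Patterns through the Lens of Network Flows," arXiv:2409.03980.

Fan, J., and Y. Liao (2022): "Learning Latent Factors from Diversified Projections and Its Applications to Over-Estimated and Weak Factors," *Journal of the American Statistical Association*, 117, 909–924.

Helland, I. S. (1990): "Partial Least Squares Regression and Statistical Models," *Scandinavian Journal of Statistics*, 17, 97–114.

Hepenstrick, C., and M. Marcellino (2019): "Forecasting Gross Domestic Product Growth with Large Unbalanced Data Sets: The Mixed Frequency Three-Pass Regression Filter," *Journal of the Royal Statistical Society A*, 182, 69–99.

Jin, S., K. Miao, and L. Su (2021): "On Factor Models with Random Missing: EM Estimation, Inference, and Cross Validation," *Journal of Econometrics*, 222, 745–777.

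Kelly, B., and S. Pruitt (2015): "The Three-Pass Regression Filter: A New Approach to Forecasting Using Many Predictors," *Journal of Econometrics*, 186, 294–316.

Lei, L., and B. Ross (2023): "Estimating Counterfactual Matrix Means with Short Panel Data," arXiv:2312.07520.

Padha, D., and T.-H. Lee (2025): "Forecasting Using Supervised Factors and Idiosyncratic Elements," working paper, University of California, Riverside.

Pesaran, M. H. (2006): "Estimation and Inference in Large Heterogeneous Panels with a Multifactor Error Structure," *Econometrica*, 74, 967–1012.

Xiong, R., and M. Pelger (2023): "Large Dimensional Latent Factor Modeling with Missing Observations and Applications to Causal Inference," *Journal of Econometrics*, 233, 271–301.

## A Appendix

### A.1 Overview

Lemmas 1 and 2 show that the indices approximate the same linear function of the factors at every date. Lemma 3 shows that this function spans the best forecast. Lemma 4 is the standard basic inequality for constrained least squares, adapted to noisy regressors. Lemma 5 combines a new construction with Le Cam's two-point argument.

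We use three classical results.

* **König's theorem.** In a finite bipartite graph, the size of a largest matching equals the smallest number of vertices that meet every edge.
* **The Marcinkiewicz–Zygmund inequality.** For independent centered $\xi_j$ and $p\ge2$, $\|\sum a_j\xi_j\|_p\le C_p(\sum a_j^2)^{1/2}\max_j\|\xi_j\|_p$.
* **Chernoff's bound.** A binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

Let $e_1$ be the first coordinate vector of $\mathbb R^{K+1}$, and set

$$A=\tilde P\tilde\Delta,\qquad B_0=e_1,\qquad B_j=[\,e_1,\ \bar\phi,\ A\tilde\Lambda',\ AB_{j-1}\,],\qquad d_s^{(j)}=v_s^{(j)}-B_j'\tilde F_s .$$

By induction, $B_j$ has $1+j(L+2)$ columns and $B_{j-1}$ is its leading block. Independence of loadings and factors gives $\|x_{it}\|_{2p}\le M(1+M)+M$.

We treat one matching per index. The bounds extend to averages of matchings by the triangle inequality.

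### A.2 Auxiliary Lemmas

**Lemma 1.** *Let Assumptions 1–3 hold, and let $\langle\cdot\rangle$ denote the average over the links $(i,s)$ of a $k$-matching at $t$. Each of*

$$\langle x_{it}\rangle-\bar\phi'\tilde F_t,\qquad\langle x_{it}x_{is}\tilde F_s\rangle-A'\tilde F_t,\qquad\langle x_{it}x_{is}\omega_s\rangle$$

*has $L^{2p/3}$ norm at most $Ck^{-1/2}$, where $C$ depends only on $M$.*

*Proof.* Suppose $(\xi_j)$ is regular conditionally on a $\sigma$-field for which $a_1,\dots,a_k$ are measurable. Conditioning and then applying Minkowski's inequality in $L^{p/2}$ gives

$$\Big\|k^{-1}\sum_ja_j\xi_j\Big\|_p\le\frac Mk\Big\|\sum_ja_j^2\Big\|_{p/2}^{1/2}\le Mk^{-1/2}\max_j\|a_j\|_p.\tag{A1}$$

Let $q_s$ be an entry of $\tilde F_s$ or of $\omega_s$. Let $c$ be the corresponding column of $\tilde\Delta$ in the first case and zero in the second. Then

$$\begin{aligned}\langle x_{it}x_{is}q_s\rangle-\tilde F_t'\tilde Pc={}&\tilde F_t'\big\langle(\tilde\phi_i\tilde\phi_i'-\tilde P)\tilde F_sq_s\big\rangle+\tilde F_t'\tilde P\big\langle\tilde F_sq_s-c\big\rangle\\&+\tilde F_t'\big\langle\tilde\phi_iq_s\varepsilon_{is}\big\rangle+\big\langle\tilde\phi_i'\tilde F_sq_s\varepsilon_{it}\big\rangle+\big\langle q_s\varepsilon_{it}\varepsilon_{is}\big\rangle.\end{aligned}$$

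Each of the five averages has $L^p$ norm at most $Ck^{-1/2}$:

* For the first, condition on the factors and proxy errors, and use (A1) with Assumption 2.2. The predictors are distinct.
* For the second, use Assumption 2.1. The dates are distinct.
* For the last three, condition on $\mathcal G$ and use (A1) with Assumption 3.

The weights in these uses of (A1) are bounded in $L^p$, by Hölder's inequality and the independence of the loadings from $(\tilde F_s,q_s)$. Multiplication by $\tilde F_t\in L^{2p}$ gives the bound in $L^{2p/3}$.

Finally, $\langle x_{it}\rangle-\bar\phi'\tilde F_t=\tilde F_t'\langle\tilde\phi_i-\bar\phi\rangle+\langle\varepsilon_{it}\rangle$, which is bounded in the same way. □

**Lemma 2.** *Let Assumptions 1–3 hold and let $s\in D_j$, with $j\le\ell$.*

*(a) If $p=2\ell+2$ and there is no clipping, then $\|d_s^{(j)}\|_{2p/(2j+1)}\le Ck^{-1/2}$, where $C$ depends only on $(\ell,M)$.*

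*(b) If $p=2$ and $H_j=k^{3^{-j}/2}$, then each entry of $d_s^{(j)}$ has $L^2$ norm at most $G^j/H_j$, where $G$ depends only on $M$.*

*Proof.* We have $d_s^{(0)}=0$. For $j\ge1$, average over the links $(i,u)$ at $s$. Before clipping, the nonzero blocks of $d_s^{(j)}$ are

$$\begin{gathered}\langle x_{is}\rangle-\bar\phi'\tilde F_s,\qquad\tilde\Lambda\big(\langle x_{is}x_{iu}\tilde F_u\rangle-A'\tilde F_s\big)+\langle x_{is}x_{iu}\omega_u\rangle,\\B_{j-1}'\big(\langle x_{is}x_{iu}\tilde F_u\rangle-A'\tilde F_s\big)+\langle x_{is}x_{iu}d_u^{(j-1)}\rangle.\end{gathered}\tag{A2}$$

Lemma 1 bounds every term except the last.

(a) Put $r_j=2p/(2j+1)$. Then $2<r_j\le2p/3$ and $1/r_j=1/p+1/r_{j-1}$. Since $\|x_{is}x_{iu}\|_p\le C$, Hölder's inequality bounds the last term in $L^{r_j}$ by $C\max_u\|d_u^{(j-1)}\|_{r_{j-1}}$. Induction proves the claim.

(b) Let $a_j$ be the largest $L^2$ norm of an entry of $d_s^{(j)}$, over the dates used. Column norms of $B_j$ grow at most geometrically in $j$. Let $g$ be an entry of $B_j'\tilde F_s$ and $w$ its unclipped estimate. By (A2) and Cauchy–Schwarz, there is a $C_0\ge1$ depending only on $M$ such that

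$$\|g\|_4\le C_0^j,\qquad\|w-g\|_1\le C_0^jk^{-1/2}+C_0a_{j-1}.$$

Clipping at $H$ satisfies

$$|\operatorname{clip}(w)-g|\le\min(|w-g|,2H)+(|g|-H)_+\le(2H|w-g|)^{1/2}+g^2/H.$$

Set $G=4C_0^2$ and suppose $a_{j-1}\le G^{j-1}/H_{j-1}$. Since $H_{j-1}=H_j^3\le\sqrt k$,

$$a_j\le\frac{(2C_0^j+2C_0G^{j-1})^{1/2}+C_0^{2j}}{H_j}\le\frac{G^{j/2}+G^j/4}{H_j}\le\frac{G^j}{H_j}.\qquad\square$$

**Lemma 3.** *Under Assumptions 1, 2 and 4, $\tilde\beta=B_\ell\theta$ for some $\theta$ with $|\theta|\le R_0$, where $R_0\ge1$ depends only on $(\ell,M)$.*

*Proof.* Write $Q=\mathcal P\Delta$ and $[b]=(0,b')'$. Because $\tilde P=\operatorname{Var}\tilde\phi_i+\bar\phi\bar\phi'$,

$$A[b]=[Qb]+\gamma_1e_1+\gamma_2\bar\phi\tag{A3}$$

for scalars satisfying $|\gamma_1|+|\gamma_2|\le C|b|$.

Call a vector *$j$-representable* if it equals $B_j\theta$ with $|\theta|$ bounded in terms of $(j,M)$. The vectors $e_1$, $\bar\phi$ and $Ae_1$, and the columns of $A\tilde\Lambda'$, are 1-representable. If $w$ is $j$-representable, then $w$ and $Aw$ are $(j+1)$-representable.

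Let $(\lambda_*,\lambda')$ be a row of $\tilde\Lambda$. Then $A[\lambda]=A(\lambda_*,\lambda')'-\lambda_*Ae_1$ is 1-representable, and by (A3) so is $[Q\lambda]$. Repeated use of (A3) shows that $[Q^j\lambda]$ is $j$-representable. The result follows from $\tilde\beta=\beta_0e_1+\sum_j[Q^j\Lambda'c_j]$. □

Now fix a feasible date $t$. Let $n=\#S_t\ge k$, and let $\tilde F$, $W$ and $\eta$ stack $\tilde F_s'$, $d_s^{(\ell)\prime}$ and $\eta_{s+1}$ over $s\in S_t$. With $b=B_\ell\hat\theta-\tilde\beta$,

$$\hat y_{t+1}-\mu_t=b'\tilde F_t+\hat\theta'd_t^{(\ell)}.\tag{A4}$$

Let $\mathcal E$ be the event that $n^{-1}\tilde F'\tilde F\succeq I/(2M)$. Assumption 2.1 and Markov's inequality give

$$\mathbb P(\mathcal E^c)\le Cn^{-p/2},\qquad\|n^{-1}\tilde F'\eta\|_p\le Cn^{-1/2},\tag{A5}$$

where $C$ depends only on $(p,M)$.

**Lemma 4.** *Suppose $\tilde\beta=B_\ell\theta$ with $|\theta|\le R$. On $\mathcal E$,*

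$$|b|\le C\left\{\frac{|\tilde F'\eta|}n+\Big(\frac{R|W'\eta|}n\Big)^{1/2}+\frac{R|W|}{\sqrt n}\right\},$$

*where $C$ depends only on $M$.*

*Proof.* The residual vectors at $\hat\theta$ and $\theta$ are $\eta-\tilde Fb-W\hat\theta$ and $\eta-W\theta$. Optimality of $\hat\theta$ gives

$$|\tilde Fb+W\hat\theta|^2\le2b'\tilde F'\eta+2\eta'W(\hat\theta-\theta)+|W\theta|^2.$$

The left side is at least $\frac12|\tilde Fb|^2-|W\hat\theta|^2$. Hence, on $\mathcal E$,

$$\frac{n|b|^2}{4M}\le2|b||\tilde F'\eta|+4R|W'\eta|+2R^2|W|^2.$$

Solving this quadratic inequality proves the lemma. □

### A.3 Forecast Consistency and Upper Bounds

**Proof of Proposition 1.** The matrix $Q=\mathcal P\Delta$ has bounded norm and $\det Q\ge M^{-2K}$. By the Cayley–Hamilton theorem, $I=\sum_{j=1}^Ka_jQ^j$ with coefficients bounded in terms of $M$. Multiplying by $\beta$, the first column of $\Lambda'$, proves case 1.

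In case 2, apply the same argument to the leading block $Q_f$ of $Q$. In case 3, let $c_1$ equal $(\Lambda_f')^{-1}Q_f^{-1}\beta_f$ on the specified proxies, and set all other coefficients to zero. □

**Proof of Theorem 1(i).** Fix $k$. If $D_{j-1}$ omits only $h$ dates, then every $t$ with $m_t\ge k+h$ belongs to $D_j$. Since $m_t\to\infty$, induction shows that each $D_j$ omits finitely many dates. Thus, for each $k\ge3$, all large $t$ are $(k,\ell(k))$-feasible. It follows that $k_t^*\to\infty$.

Write $k=k_t^*$ and $\ell=R=\ell(k)$. By Proposition 1 and Lemma 3, $\tilde\beta=B_K\theta$ with $|\theta|$ bounded in terms of $M$. For $\ell\ge K$, the matrix $B_K$ is the leading block of $B_\ell$. Lemma 4 therefore applies once $k$ exceeds a constant depending on $M$.

By Lemma 2(b), for all $s\in D_\ell$ with $s\le t$,

$$\|d_s^{(\ell)}\|_2\le\alpha_k:=\sqrt{1+\ell(M+2)}\;G^\ell/H_\ell.$$

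For large $k$ we have $\log H_\ell\ge\frac12(\log k)^{1-(\log3)/2}$, and this exponent is positive. The remaining factors in $\ell\alpha_k$ are at most a power of $\log k$. Hence $\ell\alpha_k\to0$.

We have $\mathbb E|W|^2/n\le\alpha_k^2$, and Cauchy–Schwarz gives $\mathbb E|W'\eta|/n\le M\alpha_k$. Lemma 4 and (A5) then yield

$$\mathbb E\big(|b|1_{\mathcal E}\big)\le C\{k^{-1/2}+(\ell\alpha_k)^{1/2}+\ell\alpha_k\}\to0.$$

Also $\mathbb P(\mathcal E^c)\le C/k$, $\|\tilde F_t\|_2\le C$ and $\|\hat\theta'd_t^{(\ell)}\|_2\le\ell\alpha_k$. By (A4), the forecast error tends to zero in probability. All these bounds depend only on $k$ and $M$, which gives uniformity. □

**Proof of Theorem 2.** If $k_t=0$, the risk is $\mathbb E\mu_t^2\le C$. Otherwise put $k=k_t$ and $r=2p/(2\ell+1)$. Since $p=2\ell+2$,

$$2<r\le\tfrac83<p,\qquad\frac1r+\frac1{2p}=\frac12.$$

Lemma 2(a) gives $\|d_s^{(\ell)}\|_r\le Ck^{-1/2}$. By Minkowski's inequality in $L^{r/2}$, it follows that $\|W/\sqrt n\|_r\le Ck^{-1/2}$.

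The vector $d_s^{(\ell)}$ is $\mathcal F_s$-measurable, so the terms $d_s^{(\ell)}\eta_{s+1}$ are martingale differences. Their $L^2$ norms are at most $Ck^{-1/2}$, by Hölder's inequality. Orthogonality gives

$$\|W'\eta/n\|_{r/2}\le\|W'\eta/n\|_2\le C(nk)^{-1/2}\le C/k.$$

Lemmas 3 and 4, together with (A5), imply $\|b1_{\mathcal E}\|_r\le CRk^{-1/2}$. Since $|b|\le CR$ always, we also have

$$\|b1_{\mathcal E^c}\|_r\le CRn^{-p/(2r)}\le CRk^{-1/2}.$$

Finally, (A4) gives

$$\|\hat y_{t+1}-\mu_t\|_2\le\|b\|_r\|\tilde F_t\|_{2p}+R\|d_t^{(\ell)}\|_2\le CRk^{-1/2}.\qquad\square$$

### A.4 Lower Bounds

**Lemma 5.** *Let $\mathcal T$ be a nonempty set of dates with $m_t\le m$ for all $t\in\mathcal T$, where $m\ge0$ is an integer. Put $\nu=\min(\#\mathcal T,m+1)$ and $\delta=1/\big(8\sqrt{\nu(m+1)}\big)$.*

*(a) There is a one-factor model in which every forecast satisfies $\mathbb P(|\hat y_{t+1}-\mu_t|\ge\delta)\ge7/16$ at every $t\in\mathcal T$.*

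*(b) If $\mathcal T=\{t\}$, there are two one-factor models, with Gaussian errors independent of $\mathcal G$, such that every forecast satisfies $\mathbb P(|\hat y_{t+1}-\mu_t|\ge\delta)\ge\frac7{16}4^{-m-1}$ in at least one of them.*

*These models obey Assumptions 1–4 for all $p$ and $\ell$, with $M$ depending only on $p$.*

*Proof. Step 1: construction.* Apply König's theorem to the links at $t\in\mathcal T$. There are a set $\mathcal A_t\subset I_t$ and a set $\mathcal B_t$ of earlier dates, with $\#\mathcal A_t+\#\mathcal B_t\le m$, that together meet every link. Thus a predictor in $J_t=I_t\setminus\mathcal A_t$ is observed before $t$ only at dates in $\mathcal B_t$.

Let $\sigma_t$ and $\xi_t$ be uniform on $\{-1,1\}$, and let $\phi_i$ and $\eta_{t+1}$ be standard normal, all independent. With $a=\sqrt{1-\delta^2}$, set

$$f_t=a\sigma_t+\delta\xi_t,\qquad x_{it}=\phi_if_t+\varepsilon_{it},\qquad z_t=y_{t+1}=f_t+\eta_{t+1}.$$

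The factor has mean zero and variance one, and $|f_t|\le9/8$. Its value determines $(\sigma_t,\xi_t)$.

Given $\mathcal G$, let the error processes be independent across $i$, centered and Gaussian, with covariance $I+\Gamma_i$. The symmetric matrix $\Gamma_i$ is defined as follows. Whenever $t\in\mathcal T$ and $i\in J_t$, set

$$\Gamma_i(t,t)=a^2-f_t^2,\qquad\Gamma_i(t,s)=-\delta\xi_tf_s\quad\text{for }s<t\text{ with }i\in I_s.$$

All other entries on or below the diagonal are zero.

If $i\in J_t$, then $t$ is one of the first $m+1$ dates at which $i$ is observed. Each predictor therefore belongs to at most $\nu$ of the sets $J_t$. In absolute value, diagonal entries are at most $17\delta/8$ and off-diagonal entries at most $9\delta/8$. Hence

$$|\Gamma_i|^2\le\nu\delta^2\{(17/8)^2+2m(9/8)^2\}\le5\nu(m+1)\delta^2=5/64,$$

so $I+\Gamma_i$ is a valid covariance with variances at most two.

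*Step 2: the assumptions.* Assumptions 1 and 2 follow from independence and the Marcinkiewicz–Zygmund inequality. Assumption 4 holds with $c_1=1$ and all other coefficients zero.

Given $\mathcal G$, both sequences in Assumption 3 have independent terms with bounded moments. The first is centered. The second has means $\Gamma_{i_j}(t,s_j)$, which vanish unless $t\in\mathcal T$ and $s_j\in\mathcal B_t$. The dates $s_j$ are distinct, so the squared means sum to at most $m(9\delta/8)^2\le1$. Regularity follows by applying the Marcinkiewicz–Zygmund inequality to the centered terms and Cauchy–Schwarz to the means.

*Step 3: the data reveal little about $\xi_t$.* Fix $t\in\mathcal T$. Let $\mathcal H$ be generated by $\sigma_t$, by $(f_s,\eta_{s+1})_{s<t}$, and by the loadings of predictors outside $J_t$. Past proxies are $\mathcal H$-measurable. Given $(\mathcal H,\xi_t)$, the observed histories through $t$ are independent across predictors. They are of three kinds.

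* If $i\notin I_t$, the law of the history does not involve $\xi_t$.
* If $i\in J_t$, the history is centered Gaussian with covariances $f_sf_u+1_{\{s=u\}}+\Gamma_i(s,u)$. The entries that involve date $t$ are
$$f_tf_s-\delta\xi_tf_s=a\sigma_tf_s,\qquad f_t^2+1+a^2-f_t^2=1+a^2.$$
Again the law does not involve $\xi_t$.
* If $i\in\mathcal A_t$, the law of the earlier history does not involve $\xi_t$. The observation $x_{it}$ is independent of that history and has law $N(\phi_i(a\sigma_t+\delta\xi_t),1)$.

The total variation distance between $N(w,I)$ and $N(-w,I)$ is at most $|w|$. Given $\mathcal H$, the laws of the data under $\xi_t=\pm1$ are therefore within distance $\delta(\sum_{i\in\mathcal A_t}\phi_i^2)^{1/2}$. The expectation of this bound is at most $\delta\sqrt m\le1/8$. Any guess of $\xi_t$ based on $\mathcal H$ and the data thus errs with probability at least $(1-1/8)/2=7/16$.

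If $|\hat y_{t+1}-f_t|<\delta$, then the sign of $\hat y_{t+1}-a\sigma_t$ equals $\xi_t$. This proves (a).

*Step 4: independent errors.* Let $\mathcal T=\{t\}$ and

$$E_\pm=\{\sigma_s=\xi_s=1\text{ for }s\in\mathcal B_t,\ \sigma_t=1,\ \xi_t=\pm1\}.$$

Each event has probability at least $4^{-m-1}$. On $E_\pm$, the matrix $\Gamma_i$ equals a constant $\Gamma_i^\pm$. Let model $\mathbb P_\pm$ use $\Gamma_i^\pm$ whatever the factors are. Step 2 still applies, and conditionally on $E_\pm$ this model coincides with the original one.

The event $E_+\cup E_-$ belongs to $\mathcal H$ and is independent of the loadings. Step 3 therefore gives

$$\sum_\pm\mathbb P_\pm\big(|\hat y_{t+1}-f_t|\ge\delta\mid E_\pm\big)\ge7/8,$$

which proves (b). □

**Proof of Theorem 1(ii).** For some $m$, the set $\mathcal T=\{t:m_t\le m\}$ is infinite. Apply Lemma 5(a). □

**Proof of Theorem 3.** Apply Lemma 5(a) with $\mathcal T=\{t\}$ and $m=m_t$. This gives $\mathcal R_t\ge\frac7{16}\delta^2=7/\{1024(1+m_t)\}$.

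Now let $\ell=1$, so that $D_1=\{s:m_s\ge k\}$. Every member of $D_1$ after its first $k$ is feasible. Also, the first $\min(k,T)$ dates all have $m_t<k$, because $m_t\le t-1$. Hence

$$\#\{t\le T:k_t<k\}\le\#\{t\le T:m_t<k\}+\min(k,T)\le2\,\#\{t\le T:m_t<k\}.$$

Multiply by $1/\{k(k+1)\}$ and sum over $k\ge1$. Since $\sum_{k>h}1/\{k(k+1)\}=1/(1+h)$,

$$\sum_{t\le T}\frac1{1+k_t}\le2\sum_{t\le T}\frac1{1+m_t}.$$

Theorem 2 completes the proof. □

### A.5 Particular Patterns

**Proof of Corollary 1.** Put $h=(\ell+1)k$. At most $h-1$ links of a largest matching at $t$ have dates later than $t-h$. So at least $m_t-h+1\ge k$ predictors are observed both at $t$ and at some date no later than $t-h$. These predictors are observed throughout $[t-h,t]$.

Every date in $[t-h+k,t]$ can thus be matched to its $k$ predecessors. By induction, $D_j$ contains $[t-h+jk,t]$ for $j\le\ell$. In particular $D_\ell$ contains $[t-k,t]$, so $t$ is feasible. It follows that $1+k_t\ge(1+m_t)/(\ell+2)$, and Theorems 2 and 3 apply. □

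**Proof of Corollary 2.** Let $\kappa=\min(\pi N,T,\pi^2NT)$. The stated rate is of order $1/(1+\kappa)$. The number $m_T$ is bounded by $\#I_T$, by $T$, and by the number of links at $T$. Hence $\mathbb Em_T\le\kappa$, and Theorem 3 with Jensen's inequality gives the lower bound.

For the upper bound we may assume that $\kappa$ exceeds a constant depending on $\ell$. Form $\ell$ disjoint groups of $N'=\lfloor N/\ell\rfloor$ predictors. Form consecutive blocks $0,\dots,\ell$ of $T'=\lfloor(T-1)/(\ell+1)\rfloor$ dates before $T$. Put $k=\lfloor c\kappa\rfloor$, with $c$ small enough that $k\le T'/4$.

Fix a group, a set $U$ of at least $T'/2$ dates, and a date $s$ later than all of $U$. Scan the group, matching each predictor observed at $s$ to an unused date of $U$ when possible. Until $k$ links are found, at least $T'/4$ dates are unused. Each predictor therefore succeeds with conditional probability at least

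$$\rho=\pi\{1-(1-\pi)^{T'/4}\}\ge\tfrac\pi2\min(1,\pi T'/4).$$

We have $N'\rho\ge c'\kappa$ for some $c'>0$ depending only on $\ell$. Take $c\le c'/2$. By comparison with a binomial variable and Chernoff's bound, the scan fails to find $k$ links with probability at most $q=e^{-c'\kappa/8}$.

Let $U_0$ be block 0. Let $U_j$ contain the dates of block $j$ that have a $k$-matching into $U_{j-1}$ through group $j$. Then $U_j\subset D_j$, and $U_{j-1}$ is independent of the cells of group $j$. Given $\#U_{j-1}\ge T'/2$, Markov's inequality shows that $\#U_j<T'/2$ with probability at most $2q$.

Treating $T$ like a date of block $\ell$, we obtain $\mathbb P(k_T<k)\le(2\ell+1)q$. Thus $\mathbb E(1+k_T)^{-1}\le C/(1+\kappa)$, and Theorem 2 applies. □

**Proof of Proposition 2.** For either group of predictors, let $S=\sum_s(z_s-\bar z)^2$ and $\hat c=S^{-1}\sum_sf_s(z_s-\bar z)$, with sums over that group's dates before $T$. The first-pass slope is $\hat\phi_i=\hat c\phi_i+\zeta_i$. Given the factors and targets, the $\zeta_i$ are independent $N(0,1/S)$ variables, independent of the loadings and of the date-$T$ errors.

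For the long series, $\hat c\to1/2$ and $S\to\infty$ in probability, so $N^{-1}\sum_i(\hat\phi_i-\phi_i/2)^2=o_p(1)$. Only these series enter the second pass before date $T-b$. By Cauchy–Schwarz, replacing $\hat\phi_i$ by $\phi_i/2$ changes the second-pass slope $\hat F_s$ by at most $o_p(1)(N^{-1}\sum_ix_{is}^2)^{1/2}$, with the same $o_p(1)$ factor for all $s$. After this replacement, the slope is $2f_s$ plus a centered error with conditional variance $O_p(1/N)$. Therefore

$$T^{-1}\sum_{s<T-b}(\hat F_s-2f_s)^2=o_p(1).$$

The remaining $b$ training slopes are $O_p(1)$. The third-pass intercept and slope consequently converge to $0$ and $1/2$.

Now let $\hat c$ and $S$ refer to the short series. Applying the law of large numbers across predictors at date $T$ gives

$$\hat y_{T+1}=\gamma f_T+o_p(1),\qquad\gamma=\frac12\cdot\frac{1/2+\hat c}{1/4+\hat c^2+1/S}.$$

The law of $(\gamma,f_T)$ does not depend on $N$ or $T$. Given the targets, $\hat c$ has the continuous law $N(1/2,1/(2S))$, so $\gamma\ne1$ almost surely. The forecast error thus converges in distribution to $(\gamma-1)f_T$, which is almost surely nonzero. □
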